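# Contribution-Weighted Federated Learning without a Heterogeneity Floor, and a Sharp Owen-to-Shapley Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

SNOWFL trains masked submodels and weights each client's update by a contribution score computed from the same round's updates. Its nonconvex guarantee has an error floor due to heterogeneity, staleness and masking. We show that the guarantee fails for such weights, even with two identical clients, and prove a replacement that allows arbitrary dependence of the weights on the updates. The weights enter the new floor only through one scalar that the server can observe. This scalar vanishes for every rule that is monotone in alignment with a *remainder direction*. Heterogeneity and staleness then cause no floor, and a lottery for full-model slots removes the masking floor. The rate is $O(T^{-1/2})$ with linear speedup in the noise, and a lower bound matches its dependence on the spread of the weights. We also sharpen SNOWFL's Owen-to-Shapley theorem: one random assignment to $G$ groups gives mean squared error at most $\pi^2B^2/G$ for any number of clients, and this order is optimal.

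## 1 Introduction

Federated clients differ in both hardware and data. The SNOWFL paper [S] assigns them to tiers with different masks, values their updates by Owen values, and uses those values as aggregation weights. Its main optimization result [S, Thm. B.4] bounds the average squared gradient norm, up to constants and an early-exit penalty, by

$$
\frac{\Delta}{\eta T}+\frac{c_w}{\Gamma_{\min}}\sigma_{\rm intra}^2+\sigma_{\rm inter}^2+K^2\sigma^2+\delta^2+\text{local drift}.
$$

Here $\Delta$ is the initial gap, $K$ the staleness and $\delta$ the masking error. A companion result [S, Thm. A.6] shows that Owen values reach Shapley values as groups are split into singletons.

Three difficulties remain. The four middle terms above do not vanish for any step size. The weights are correlated with the gradient noise, which creates a bias that the bound omits. The valuation bound is essentially vacuous until the last group has been split.

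We address the first two by changing the direction against which alignment is scored: the server adds to the mean update whatever earlier weighted aggregates left unapplied. We address the third by random grouping. Our contributions are as follows.

- **A stationarity bound for update-dependent weights (Theorem B.5).** It needs no bounded-gradient assumption and has no early-exit penalty. For aligned rules, full participation and deterministic tiers, it gives
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2=O\!\left(\delta^2+\sqrt{\frac{L\Delta}{T}\Big(\frac{\sigma^2}{NE}+\chi\zeta^2\Big)}\right)+O(T^{-2/3}).
$$
Here $\zeta^2$ is the heterogeneity and $\chi$ the spread of the weights. A full-model lottery makes $\delta=0$ at the price of a larger variance. Corollary B.6 also treats the strongly convex case.

- **Limits (Propositions B.7 and B.8).** SNOWFL's original direction leaves a constant error at every admissible step size. For aligned rules, the term in $\chi\zeta^2$ is optimal over all directions and constant step sizes.

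- **A sharp valuation rate (Theorem A.3).** Random grouping has worst-case mean squared error $\Theta(B^2/G)$, where $B$ bounds the marginal contributions. We also characterize the label distributions under which Owen values converge uniformly to Shapley values.

## 2 Related Work

### 2.1 Federated Learning with Heterogeneous Models

Zhou et al. (2023) analyze submodel training through per-coordinate coverage. Ma et al. (2026) obtain a neighborhood that depends on submodel density and data heterogeneity. Both average uniformly over the clients holding a coordinate. Control variates (Karimireddy et al., 2020) remove heterogeneity terms when the method prescribes its own weights. In our setting a valuation rule chooses the weights after seeing the updates.

### 2.2 Update-Dependent Aggregation

Fixed mismatched weights cause a floor proportional to heterogeneity (Wang et al., 2020), as does adversarial contamination (Karimireddy et al., 2022). FedAdp (Wu & Wang, 2021) rewards alignment with the current mean and proves a one-round decrease when client gradient norms are comparable to the global one. Our use of Chebyshev's sum inequality follows that work. Pasechnyuk-Vilensky & Takáč (2026) optimize weights after the local steps and prove convergence to a neighborhood for convex problems. We know of no earlier floor-free nonconvex guarantee for arbitrary alignment-monotone weights on noisy, heterogeneous updates.

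Our half-space condition comes from approachability (Blackwell, 1956). Steering by an accumulated residual also underlies herding (Welling, 2009) and GraB (Lu et al., 2022). We borrow virtual iterates from error feedback (Stich & Karimireddy, 2020) and per-client momentum from Karimireddy et al. (2021). Unlike in error feedback, our residual is never added to the model. It affects only the scores.

### 2.3 Client Contribution Evaluation

López & Saboya (2009) and Casajus (2009) express the Shapley value as a symmetric average of Owen values. Kotsiopoulos et al. (2023) bound the Monte Carlo error of Owen values for a fixed partition. We bound the distance from the Shapley value for a single random partition.

## 3 Preliminaries

### 3.1 Federated Learning with Masks

We use the optimization model of [S, App. B]. Let $F=\frac1N\sum_iF_i$, $g_i=\nabla F_i$, $g=\nabla F$ and $\Delta=F(w^0)-\inf F<\infty$. A bar on a client-indexed vector denotes its average over clients. Let $\mathcal F_t$ be the history before round $t$, and $\mathbb E_t$ the corresponding conditional expectation.

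Client $i$ starts from $w_i^{t,0}=w^{t-k_{i,t}}$, where $k_{i,t}\le\min(K,t)$ is $\mathcal F_t$-measurable. It receives a diagonal $0/1$ mask $P_i^t$, which is zero if it does not participate, and runs

$$
w_i^{t,e+1}=w_i^{t,e}-\gamma P_i^t\tilde g_i^{t,e},\qquad e=0,\dots,E-1.
$$

Masks may be random. Let $\pi_{ij}^t=\mathbb E_t(P_i^t)_{jj}$. Define diagonal matrices by $(M_i^t)_{jj}=(P_i^t)_{jj}/\pi_{ij}^t$, with $0/0=0$, and $(A_i^t)_{jj}=\mathbb 1\{\pi_{ij}^t>0\}$. The client's report is

$$
y_i^t=M_i^t\,\frac{w_i^{t,0}-w_i^{t,E}}{\gamma E}=M_i^t\,\frac1E\sum_{e<E}\tilde g_i^{t,e}.
$$

### 3.2 Client Valuation

For a game $\nu$ and a client $i$, let $f(S)=\nu(S\cup\{i\})-\nu(S)$. The Shapley value $\phi_i$ is the mean of $f$ at the set of predecessors of $i$ in a uniform ordering. The Owen value $\mathrm{Ow}_i$ of a partition is the same mean over orderings that keep every group contiguous (Owen, 1977).

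## 4 Methodology

### 4.1 Aggregation with a Remainder Direction

Let $\theta=\eta L$ and fix $\kappa\in(0,1]$. Starting from $m_i^{-1}=r^{-1}=0$, the server computes

$$
\begin{aligned}
m_i^t&=(1-\kappa)m_i^{t-1}+\kappa y_i^t, &\qquad v^t&=\bar m^t+(1-\theta)r^{t-1},\\
(\hat g^t)_j&=\textstyle\sum_i\alpha_{ij}^t(m_i^t)_j, & r^t&=v^t-\hat g^t,\\
w^{t+1}&=w^t-\eta\hat g^t .
\end{aligned}\tag{1}
$$

The weights $\alpha_{ij}^t$ may depend on the history, the current reports and additional randomness. With $\kappa=1$, full participation and deterministic tiers, (1) includes the update [S, Eqs. 16–18]. If the weights ignore $v^t$, that vector is only a monitor.

### 4.2 Aligned Rules

Define the *misalignment*

$$
\varepsilon_t=\frac{[\langle\bar m^t-\hat g^t,v^t\rangle]_+}{\|v^t\|},
$$

with $\varepsilon_t=0$ if $v^t=0$. A rule is *aligned* if $\varepsilon_t=0$ in every round.

**Monotone weights.** Suppose $\alpha_{ij}^t=\beta_i$, where $\beta$ is a probability vector that is nondecreasing in $a_i=\langle m_i^t,v^t\rangle$. The rule is aligned, because

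$$
\langle\hat g^t-\bar m^t,v^t\rangle=\frac1{2N}\sum_{i,k}(\beta_i-\beta_k)(a_i-a_k)\ge0 .
$$

Softmax and top-$k$ weights are examples. So are the normalized exact Owen values of SNOWFL's utility $\sum_{i\in S}[a_i]_+^{1/2}$, which equal $[a_i]_+^{1/2}$ by additivity. If these all vanish, use uniform weights.

**Other weights.** Any rule, including SNOWFL's diversity-adjusted one, becomes aligned if the server uses uniform weights in the rounds where the proposal has $\varepsilon_t>0$.

## 5 Conclusion

Scoring against the remainder direction makes contribution weighting compatible with exact stationarity. Random grouping makes Owen values accurate long before groups become singletons.

**Limitations and future work.** Our admissible step sizes are smaller than those claimed in [S], and the constants are not optimized. Linear speedup uses one momentum vector per client. The term $\delta$ remains if some clients can never train some coordinates. As in [S, App. B], masks act on gradients rather than on the forward pass. The valuation theorem uses independent labels and does not cover exact tier capacities.

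## A Owen-to-Shapley Rates under Random Grouping

**Plain-language summary.** A game fixed in advance can barely detect a random partition into many groups, however large those groups are.

### A.1 Assumptions and definitions

Clients draw independent labels $\ell_j$ from a distribution $q$ on $\{1,\dots,G\}$ with all $q_h>0$. Equal labels form a group. The game is fixed before the labels are drawn, and all its marginal contributions are at most $B$ in absolute value. Let $s_i^2$ be the variance of $f$ under a uniform ordering.

Let $\mathcal R(q)$ be the supremum of $\mathbb E(\mathrm{Ow}_i-\phi_i)^2$ over all $N$, all $i$ and all games with $B=1$. Put $c(q)=\sum_hq_h^2(1-q_h)$.

For $p\in(0,1)$, expand $f$ in the orthonormal basis of the product Bernoulli$(p)$ measure:

$$
f(S)=\sum_{A\not\ni i}\hat f_p(A)\prod_{j\in A}\frac{\mathbb 1\{j\in S\}-p}{\sqrt{p(1-p)}} .\tag{2}
$$

Then $\sum_{A\ne\emptyset}\hat f_p(A)^2=\mathrm{Var}_p f\le B^2$, and $\phi_i=\int_0^1\hat f_p(\emptyset)\,dp$ (Owen, 1972).

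### A.2 Two lemmas

Give each label $h$ a clock $\tau_h$ and each client $j$ a clock $t_j$, all independent and uniform on $[0,1]$. Write $a=\ell_i$ and $\xi=(\tau,t_i)$, and define

$$
x_h=\mathbb 1\{\tau_h<\tau_a\}\ \ (h\ne a),\qquad x_a=t_i,\qquad p=\sum_hq_hx_h,\qquad \psi_\xi(h)=\frac{x_h-p}{\sqrt{p(1-p)}}.
$$

Since $x_h\in[0,1]$, the function $\psi_\xi$ has mean zero and norm at most $1$ in $L^2(q)$.

Tile $[0,1]$ by intervals of lengths $q_h$ in clock order. Let $b_h(p)$ be the probability that interval $h$ covers the point $p$.

**Lemma A.1** (Representation). *Given $a$, the variable $p$ has density $b_a/q_a$. Unconditionally it is uniform. Moreover,*

$$
\mathrm{Ow}_i=\sum_A\mathbb E_\xi\Big[\hat f_p(A)\prod_{j\in A}\psi_\xi(\ell_j)\Big].\tag{3}
$$

*Proof.* The point $p$ is uniform in interval $a$, and $\sum_hb_h=1$. This proves the first two claims. Sorting clients lexicographically by $(\tau_{\ell_j},t_j)$ gives a uniform ordering with contiguous groups. Given $\xi$ and the labels, clients $j\ne i$ precede $i$ independently with probabilities $x_{\ell_j}$. Take this conditional expectation in (2), and then average over $\xi$. ∎

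**Lemma A.2** (One bound for all degrees). *Let $\psi_\xi$ be any random mean-zero element of the unit ball of $L^2(q)$, independent of $(\ell_j)_{j\ne i}$. Suppose $\mathbb E\langle\psi_\xi,y\rangle^2\le\lambda\|y\|^2$ for all $y$. Then, for any square-integrable coefficients $c_A(\xi)$,*

$$
\mathbb E_\ell\Big(\sum_{A\ne\emptyset}\mathbb E_\xi\Big[c_A\prod_{j\in A}\psi_\xi(\ell_j)\Big]\Big)^2\le\lambda\sum_{A\ne\emptyset}\mathbb E c_A^2 .
$$

*Proof.* Terms with different $A$ are orthogonal because $\psi_\xi$ has mean zero. Cauchy–Schwarz and duality give $\|\mathbb E[c\psi_\xi]\|^2\le\lambda\mathbb Ec^2$ for any scalar $c(\xi)$.

Fix $A$, let $\Psi=\psi_\xi^{\otimes(|A|-1)}$, and take an orthonormal basis $(e_k)$ of its tensor space. The term for $A$ has squared norm

$$
\sum_k\big\|\mathbb E[c_A\langle\Psi,e_k\rangle\psi_\xi]\big\|^2\le\lambda\,\mathbb E[c_A^2\|\Psi\|^2]\le\lambda\,\mathbb Ec_A^2.\qquad∎
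$$

### A.3 Main valuation theorem

**Theorem A.3** (Sharp Owen-to-Shapley rate).

1. *If $q$ is uniform on $G\ge2$ labels, then for every $N$,*
$$
\mathbb E(\mathrm{Ow}_i-\phi_i)^2\le\min\Big\{\frac{\pi^2B^2}{G},\ \frac{2(1+\ln G)s_i^2}{G}\Big\}.
$$
2. *Always $\mathcal R(q)\ge\frac23c(q)$, which is $\frac{2(G-1)}{3G^2}$ for uniform $q$. Further, take any random partition of $N\ge2G$ clients into at most $G$ groups of size at most $N/2$. Some fixed game and client have mean squared error at least $B^2/(9G)$.*
3. *Along any sequence of label distributions, $\mathcal R(q)\to0$ if and only if $c(q)\to0$.*

*Proof.* **(1)** Condition on $a$. Here $p$ is uniform, and it determines $k=\lfloor Gp\rfloor$ and $t_i=Gp-k$. Given $p$, the labels preceding $a$ form a uniform $k$-subset of the other $G-1$ labels.

The conditional covariance of $x\in\mathbb R^G$ is supported on $H=\{y:y_a=0,\ \sum_hy_h=0\}$. It is zero if $G=2$. Otherwise, by symmetry, it is a multiple of the identity on $H$. Its trace is at most $(G-1)/4$ and $\dim H=G-2$, so the multiple is at most $1/2$.

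The vector $\mathbb E[x\mid p]-p\mathbf 1$ is orthogonal to $H$. Since $p$ is the average entry of $\mathbb E[x\mid p]$, its squared Euclidean norm is at most $(t_i-\frac k{G-1})^2\le1$. Therefore

$$
\mathbb E[(x-p\mathbf1)(x-p\mathbf1)^\top\mid p]\preceq I .
$$

Given $p$, Lemma A.2 thus applies with $\lambda(p)=\min\{1,1/(Gp(1-p))\}$. The term $A=\emptyset$ in (3) equals $\phi_i$, so Minkowski's inequality gives

$$
\sqrt{\mathbb E(\mathrm{Ow}_i-\phi_i)^2}\le\int_0^1\sqrt{\lambda(p)\,\mathrm{Var}_pf}\;dp .
$$

The first bound follows from $\int_0^1(p(1-p))^{-1/2}dp=\pi$. The second follows from Cauchy–Schwarz, $\int\lambda\le2(1+\ln G)/G$ and $\int\mathrm{Var}_pf\,dp\le s_i^2$.

**(2)** Let $\nu(S)=B\cdot\mathbb 1\{|S\cap\{i,j,k\}|\text{ is odd}\}$. Then $\phi_i=B/3$. Among these three clients:

- if only $j,k$ share a group, then $\mathrm{Ow}_i=B$;
- if only $i,j$ or only $i,k$ share a group, then $\mathrm{Ow}_i=0$.

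Each of the three events has probability $c(q)$. Together they contribute $(\frac49+\frac29)B^2c(q)$.

For the second claim, choose distinct $i,j,k$ uniformly. For any admissible partition, $j$ and $k$ share a group with probability at least $(N/G-1)/(N-1)\ge1/(2G)$. Given this, $i$ lies outside that group with probability at least $1/2$. The average squared error is at least $\frac1{4G}\cdot\frac49B^2$, so some fixed triple attains the bound.

**(3)** Necessity follows from (2). For sufficiency let $B=1$ and $\rho=\max_hq_h$. Since $c(q)\ge\rho^2(1-\rho)$, we have $\min(\rho,1-\rho)\to0$.

For mean-zero $y$ we have $\langle x-p,y\rangle=\sum_hq_hy_h(x_h-\tau_a)$. Given $a$, $\tau_a$ and $t_i$, the summands with $h\ne a$ are independent and centered. The second moment given $a$ is therefore at most $\rho\|y\|^2$. It is also at most $(1-\rho)\|y\|^2$, because $\|x-p\|^2\le\|x-x_{h^*}\|^2\le1-\rho$ for a heaviest label $h^*$. Centering extends both bounds to all $y$.

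Fix $\epsilon\in(0,\frac12)$ and split the terms $A\neq\emptyset$ of (3) according to whether $p\in[\epsilon,1-\epsilon]$. Apply Lemma A.2 to the inner part with $\psi_\xi$ set to zero outside this range, and to the outer part with $\lambda=1$. Their sum has second moment at most

$$
\frac{2\min(\rho,1-\rho)}{\epsilon(1-\epsilon)}+4\epsilon .
$$

The term $A=\emptyset$ differs from $\phi_i$ by at most $\int|b_a/q_a-1|\le2$. Its mean squared error is therefore at most $2J$, where $J=\int_0^1\sum_h|b_h(p)-q_h|\,dp$.

Because $\int b_h=q_h$ and $\sum_h(b_h-q_h)=0$, we have $J\le4(1-\rho)$. This settles the case $\rho\to1$.

For $\rho\to0$ we use the theorem of Neyman (1982): for each $\epsilon'>0$ there are $\rho_0,C>0$ such that $\sum_h|b_h(p)-q_h|<\epsilon'$ whenever $\rho<\rho_0$ and $C\rho<p<1-C\rho$. It gives $J\to0$. Finally let $\epsilon\to0$. ∎

**Corollary A.4** (Iterative splitting). *Start with one group, and in each round split every group by independent fair coin flips. After $t\ge1$ rounds, $\mathbb E(\mathrm{Ow}_i-\phi_i)^2\le\pi^2B^22^{-t}$.*

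*Proof.* The coin sequences are uniform labels with $G=2^t$. ∎

*Remark A.5* (Comparison). The bound of [S, Thm. A.6] is $B$ times the fraction of orderings that break some group. A group of size $2\le n<N$ is contiguous with probability $(N+1)/\binom{N+1}{n}\le2/N$. That bound is thus at least $B(1-2/N)$ while any such group remains. It also needs a factor $2$, as the parity game with $N=3$ shows.

Randomness is essential for our improvement, since every fixed partition containing such a group has error $2B/3$ on some parity game. For additive utilities the two values always coincide.

## B Convergence of Contribution-Weighted Training

**Plain-language summary.** An aligned rule may distort each round heavily, but it cannot keep distorting in the same direction. Its errors accumulate no faster than independent noise.

**Assumptions.**

- **(H1)** Each $g_i$ is $L$-Lipschitz.
- **(H2)** Given the past and the masks, stochastic gradients are unbiased with variance at most $\sigma_i^2$, and clients sample independently. Put $\sigma^2=\frac1N\sum_i\sigma_i^2$.
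- **(H3)** $\frac1N\sum_i\|g_i(w)-g(w)\|^2\le\zeta^2$ for all $w$.
- **(H4)** $N\sum_i(\alpha_{ij}^t-1/N)^2\le\chi$ for all $j,t$.
- **(H5)** Given $\mathcal F_t$, the mask entries of distinct clients at each coordinate are nonpositively correlated. For some $\omega\ge1$,
$$
\mathbb E_t\|M_i^t\|_{\rm op}^2\le\omega,\qquad\Big\|\frac1N\sum_i(I-A_i^t)g_i(w^t)\Big\|\le\delta .
$$

The assumptions of [S] give (H3) with $\zeta^2=\max_g\sigma^2_{{\rm intra},g}+\sigma^2_{\rm inter}$, and (H4) with $\chi=c_wN/\Gamma_{\min}-1$. Convex weights always satisfy (H4) with $\chi=N-1$. Three instances of (H5) are:

| Masks | $\omega$ | $\delta$ |
|---|---|---|
| Any history-dependent tiers, full participation | $1$ | as in [S, (A8)] |
| The same, with a uniformly sampled fraction $\varrho$ participating | $1/\varrho$ | as in [S, (A8)] |
| Any history-dependent tiers, with a uniformly sampled fraction $\varrho$ given the full model | $1+1/\varrho$ | $0$ |

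Define

$$
\begin{gathered}
V=(\omega-1)\zeta^2+\frac{\omega\sigma^2}{E},\qquad W=\chi\zeta^2+\Big(\frac1N+\kappa\chi\Big)V,\\
\vartheta=\gamma L(E-1),\qquad Z=\sqrt\omega\,\vartheta(\zeta+\sigma),\qquad\Lambda=10^4\omega(1+\chi)(1+K)^2 .
\end{gathered}
$$

In B.1–B.3 we assume

$$
\theta=\eta L\le1/\Lambda,\qquad100\theta\le\kappa\le1,\qquad\sqrt\omega\,\vartheta\le1/100.\tag{4}
$$

For a random sequence, let $|a|_T^2=\frac1T\sum_{t<T}\mathbb E\|a^t\|^2$, with a further average over $i$ if the sequence is indexed by clients. Sequences are zero at negative times. This norm does not increase under delays or averaging over clients. Write

$$
X=|g(w)|_T,\qquad Y=|\hat g|_T,\qquad R=|r|_T .
$$

All these quantities are finite, by induction on $t$.

**Roadmap.** Lemmas B.1–B.3 control the reports and their aggregates. Lemma B.4 controls the remainder. Theorem B.5 applies descent to a virtual iterate whose increment contains the unweighted mean report.

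### B.1 Report decomposition and drift

Write $y_i^t=A_i^tg_i(w^t)+n_i^t+d_i^t$, where

$$
\begin{aligned}
n_i^t&=(M_i^t-A_i^t)g_i(w^t)+\frac{M_i^t}E\sum_e\big(\tilde g_i^{t,e}-g_i(w_i^{t,e})\big),\\
d_i^t&=\frac{M_i^t}E\sum_e\big(g_i(w_i^{t,e})-g_i(w^t)\big).
\end{aligned}
$$

Thus $\bar y^t=g(w^t)+b^t+\bar n^t+\bar d^t$ with $\|b^t\|\le\delta$. Put $D=|d|_T$.

**Lemma B.1** (Noise). *We have $\mathbb E_tn_i^t=0$ and*

$$
|n|_T\le\sqrt V+\sqrt\omega X,\qquad|\bar n|_T\le\sqrt{2/N}\,(\sqrt V+\sqrt\omega X).
$$

*Proof.* The second part of $n_i^t$ is centered given the masks. It is orthogonal to the first parts and across clients, and its conditional second moment is at most $\omega\sigma_i^2/E$.

We have $\mathbb E_tM_i^t=A_i^t$, and each entry has variance $0$ or $1/\pi_{ij}^t-1\le\omega-1$. Since $\frac1N\sum_i\|g_i\|^2\le\zeta^2+\|g\|^2$, the first bound follows.

For the second, fix a coordinate and let $C$ be the conditional covariance matrix of $((M_i^t)_{jj})_i$. Its off-diagonal entries are nonpositive, so

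$$
x^\top Cx\le2\sum_iC_{ii}x_i^2-|x|^\top C|x|\le2\sum_iC_{ii}x_i^2 .
$$

Apply this with $x_i=(g_i(w^t))_j/N$ and sum over $j$. ∎

**Lemma B.2** (Local steps and staleness). $D\le0.02(\sqrt\theta\,Y+X)+2Z$.

*Proof.* Condition on $\mathcal F_t$ and the masks. Let $\rho_i$ be the largest conditional $L^2$ norm of $w_i^{t,e}-w^t$ over $e<E$. Put $\ell_t=\theta\sum_{k=1}^K\|\hat g^{t-k}\|$. The triangle inequality gives

$$
L\rho_i\le\ell_t+\vartheta\big(\|g_i(w^t)\|+L\rho_i+\sigma_i\big).
$$

Since $\vartheta\le\frac12$, we get $L\rho_i\le2\ell_t+2\vartheta(\|g_i(w^t)\|+\sigma_i)$. This bound does not depend on the masks, so (H1) and (H5) give

$$
D\le2\sqrt\omega\,\big[\theta KY+\vartheta(X+\zeta+\sigma)\big].
$$

Now use $K\sqrt{\omega\theta}\le0.01$ and $\sqrt\omega\,\vartheta\le0.01$. ∎

### B.2 Weighted aggregation error

**Lemma B.3** (Size of the aggregates).

$$
|\bar m|_T\le X+\delta+D+\sqrt\kappa\,|\bar n|_T,\tag{5}
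$$

$$
3(D+\sqrt\theta\,Y)\le0.19X+0.04\delta+6.2Z+6.2\sqrt{\theta W}.\tag{6}
$$

*Proof.* The filter $a\mapsto\kappa\sum_{k\ge0}(1-\kappa)^ka^{t-k}$ does not increase $|\cdot|_T$. On martingale differences it multiplies the squared norm by at most $\kappa^2\sum_k(1-\kappa)^{2k}\le\kappa$. This proves (5), and also $|m|_T\le X+\zeta+D+\sqrt\kappa|n|_T$.

By (H4) and coordinatewise Cauchy–Schwarz,

$$
\|\hat g^t-\bar m^t\|^2\le\frac\chi N\sum_i\|m_i^t\|^2 .
$$

This holds pathwise, however the weights were chosen. Hence $Y\le|\bar m|_T+\sqrt\chi|m|_T$. With $Q=\sqrt{\omega(1+\chi)}$, Lemma B.1 yields

$$
\begin{aligned}
Y&\le(1+\sqrt\chi)(X+D)+\delta+\sqrt\chi\,\zeta+\sqrt\kappa\big(\sqrt{2/N}+\sqrt\chi\big)(\sqrt V+\sqrt\omega X)\\
&\le4QX+2QD+\delta+2\sqrt W .
\end{aligned}
$$

Multiply by $\sqrt\theta\le0.01/Q$ and add Lemma B.2. The result is

$$
0.98(D+\sqrt\theta\,Y)\le0.06X+0.01\delta+2Z+2\sqrt{\theta W},
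$$

which implies (6). ∎

**Intuition (remainder).** A persistent bias would make $R$ of order $1/\theta$. Alignment reduces this to order $1/\sqrt\theta$.

**Lemma B.4** (Remainder). $\theta R\le2.01|\varepsilon|_T+\sqrt\theta\,Y$.

*Proof.* Since $r^t=v^t-\hat g^t$ and $(1-\theta)r^{t-1}=v^t-\bar m^t$,

$$
\begin{aligned}
\|r^t\|^2-(1-\theta)^2\|r^{t-1}\|^2&=2\langle v^t,\bar m^t-\hat g^t\rangle+\|\hat g^t\|^2-\|\bar m^t\|^2\\
&\le2\varepsilon_t(\|r^t\|+\|\hat g^t\|)+\|\hat g^t\|^2 .
\end{aligned}
$$

Average over $t$, take expectations and use Cauchy–Schwarz. With $e=|\varepsilon|_T$ this gives $\theta R^2\le2eR+(Y+e)^2$. Solving the quadratic inequality gives $\theta R\le2e+\sqrt\theta(Y+e)$, and $\sqrt\theta\le0.01$. ∎

### B.3 Main rates

**Theorem B.5** (Nonconvex rate for arbitrary weights). *Under (H1)–(H5) and (4), the iterates (1) satisfy, for every $T\ge1$,*

$$
\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\Big)^{1/2}\le2\sqrt{\frac\Delta{\eta T}}+12\sqrt{\eta LW}+9Z+\frac32\delta+9|\varepsilon|_T .\tag{7}
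$$

*Meaning.* The first three terms vanish with suitable step sizes. The last vanishes for aligned rules. For any other rule it measures only the adverse component of $\hat g^t-\bar m^t$ along one direction.

*Proof.* Let $s^t=\frac{1-\kappa}\kappa\bar m^t+r^t$ and $z^t=w^t-\eta s^{t-1}$. Then $z^0=w^0$, and $z^t$ is $\mathcal F_t$-measurable. From (1),

$$
\bar m^t=\bar y^t-\tfrac{1-\kappa}\kappa(\bar m^t-\bar m^{t-1}),\qquad\hat g^t-\bar m^t=-(r^t-r^{t-1})-\theta r^{t-1}.
$$

Adding these identities gives

$$
z^{t+1}=z^t-\eta(h^t+\bar n^t),\qquad h^t=g(w^t)+b^t+\bar d^t-\theta r^{t-1}.
$$

By smoothness,

$$
F(z^{t+1})\le F(z^t)-\eta\langle g(z^t),h^t+\bar n^t\rangle+L\eta^2(\|h^t\|^2+\|\bar n^t\|^2).
$$

The inner product with $\bar n^t$ has mean zero. Use $2\langle g,h\rangle=\|g\|^2+\|h\|^2-\|g-h\|^2$, and discard the $\|h^t\|^2$ terms because $\theta\le\frac12$. Telescoping gives

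$$
|g(z)|_T^2\le\frac{2\Delta}{\eta T}+|g(z)-h|_T^2+2\theta|\bar n|_T^2 .
$$

We have $\|g(z^t)-g(w^t)\|\le\theta\|s^{t-1}\|$. Consequently,

$$
X\le|g(z)|_T+\theta|s|_T,\qquad|g(z)-h|_T\le\theta|s|_T+\delta+D+\theta R .
$$

Together with $|s|_T\le|\bar m|_T/\kappa+R$, these yield

$$
X\le\sqrt{\frac{2\Delta}{\eta T}}+\delta+D+3\theta R+\frac{2\theta}\kappa|\bar m|_T+\sqrt{2\theta}\,|\bar n|_T .\tag{8}
$$

By (5), Lemma B.1 and $\theta/\kappa\le0.01$, the last two terms total at most

$$
0.02(X+\delta+D)+(0.2+\sqrt2)\sqrt\theta\,|\bar n|_T\le0.043X+0.02(\delta+D)+2.3\sqrt{\theta W}.
$$

Insert this and Lemma B.4 into (8), and bound $1.02D+3\sqrt\theta Y$ by (6). We obtain

$$
X\le\tfrac14X+\sqrt{\frac{2\Delta}{\eta T}}+8.5\sqrt{\theta W}+6.2Z+1.06\delta+6.03|\varepsilon|_T .
$$

Rearranging proves (7). ∎

**Corollary B.6** (Aligned rules). *Let the rule be aligned, and put $W_0=V/N+\chi\zeta^2$. All constants below are universal.*

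1. *Suitable constant step sizes give*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2=O\!\left(\delta^2+\sqrt{\frac{L\Delta W_0}T}+(\chi V)^{1/3}\Big(\frac{L\Delta}T\Big)^{2/3}+\frac{\Lambda L\Delta}T\right).
$$
2. *Suppose $\|g\|^2\ge2\mu(F-\inf F)$, as holds under $\mu$-strong convexity. For $0<\tau\le\Delta/2$, a restarted run has expected gap at most $\tau+6\delta^2/\mu$ after a number of rounds that is*
$$
O\!\left(\frac L\mu\Big[\Lambda\log\frac\Delta\tau+\frac{W_0}{\mu\tau}+\sqrt{\frac{\chi V}{\mu\tau}}\Big]\right).
$$

*Proof.* Take $\kappa=100\theta$, so that $W=W_0+100\theta\chi V$. Squaring (7) gives

$$
X^2\le\frac{16\Delta}{\eta T}+576\theta W+324Z^2+9\delta^2.\tag{9}
$$

For (1), choose

$$
\theta=\min\Big\{\frac1\Lambda,\ \Big(\frac{L\Delta}{W_0T}\Big)^{1/2},\ \Big(\frac{L\Delta}{\chi VT}\Big)^{1/3}\Big\},
$$

and choose $\gamma$ satisfying (4) and $Z^2\le\Delta/(\eta T)$.

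For (2), run stages $k=0,1,\dots$. Each is a fresh run of $\lceil32/(\eta_k\mu)\rceil$ rounds and passes a uniformly chosen iterate to the next stage. Take the largest $\theta_k\le1/\Lambda$ with $288\theta_kW\le\mu\Delta2^{-k}/8$. Take $\gamma_k$ satisfying (4) and $162Z^2\le\mu\Delta2^{-k}/8$.

Dividing (9) by $2\mu$ shows that the expected gaps obey

$$
\Delta_{k+1}\le\tfrac14\Delta_k+\tfrac14\Delta2^{-k}+4.5\delta^2/\mu .
$$

By induction, $\Delta_k\le\Delta2^{-k}+6\delta^2/\mu$. Also

$$
1/\theta_k=O\Big(\Lambda+2^kW_0/(\mu\Delta)+\sqrt{2^k\chi V/(\mu\Delta)}\Big).
$$

Sum the stage lengths over $k<\lceil\log_2(\Delta/\tau)\rceil$. ∎

Without momentum ($\kappa=1$), (7) still gives $O(\delta^2+T^{-1/2})$ for aligned rules, with $W_0+\chi V$ in place of $W_0$. The server then stores only one extra vector.

### B.4 Lower bounds

**Proposition B.7** (The original direction leaves a floor). *There is an instance with two identical clients, full masks, $E=1$ and $K=0$ on which the weights of [S, Eqs. 6–11] give*

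$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\ge\frac4{225}
$$

*for every $\gamma>0$ and $0<\eta\le1/(2L)$. On this instance the bound of [S, Thm. B.4] is $O(\eta+\gamma)$, so it fails for these weights.*

*Proof.* Let $F_1=F_2$ equal $w^2/2$ on $[-2,2]$ and $2|w|-2$ elsewhere. Start at $w^0=0$. Let the independent gradient noises equal $2$ with probability $\frac13$ and $-1$ otherwise.

Give the clients equal data sizes and separate tiers. Their weights are then proportional to the square roots of their positive alignments with the mean. When the mean is zero, allow any convex weights.

Each update has the form $w\mapsto(1-\eta)w-\eta\xi$ with $\xi\in[-1,2]$, so the iterates stay in $[-2,1]$. If $|w^t|<\frac12$ and the noises differ, the mean is positive and all weight goes to the report $w^t+2$. Therefore, for $|w^t|<\frac12$,

$$
\mathbb E_t\hat g^t=w^t+\tfrac59\cdot2-\tfrac49=w^t+\tfrac23 .
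$$

If $|w^t|\ge\frac12$, use $\hat g^t\ge w^t-1$. In both cases $\mathbb E_t\hat g^t\ge\frac23-5|w^t|$.

Since $\frac1T\sum_t\hat g^t=-w^T/(\eta T)\to0$, we get $\liminf\frac1T\sum_t\mathbb E|w^t|\ge\frac2{15}$. Jensen's inequality gives the claim.

In the bound of [S], the initial gap, heterogeneity, staleness and masking terms are zero. The drift term is $O(\gamma)$, and the exit term is $O(\eta)$ because $|\hat g^t|\le3$. ∎

On this instance, the same scores computed against $v^t$ give the rate $O(T^{-1/2})$ by Theorem B.5.

**Proposition B.8** (The cost of spread is optimal). *Fix $L,\Delta,\chi,\zeta>0$, $T\ge1$ and $0<\eta L\le\kappa\le1$. Allow the server to replace $v^t$ by any direction chosen before the round's weights. There is a noiseless, unmasked instance satisfying (H1)–(H5), and a rule aligned with the server's directions, such that*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\ge\frac1{32}\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\chi\zeta^2}T}\Big\}.
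$$

*Proof.* **Instance.** Take $E=1$, $K=0$ and $\mu=\min\{L,1/(2\eta T)\}$. On $\mathbb R\times\mathbb R^2$, let

$$
F(x,y)=\tfrac\mu2x^2+\tfrac L2\|y\|^2,\qquad(x^0,y^0)=(\sqrt{2\Delta/\mu},0).
$$

If $\chi\le\frac12$, set $k=1$ and $\rho^2=2\chi$. Otherwise set $k=\lfloor2(1+\chi)/3\rfloor$ and $\rho=1$. There are $N=4k$ clients with $F_i=F+\langle h_i,y\rangle$. Four have $h_i=\pm\zeta\sqrt k\,e_1,\pm\zeta\sqrt k\,e_2$, and the rest have $h_i=0$. Thus (H3) holds.

**Rule.** Pick a unit vector in the $y$-plane orthogonal to the server's direction. Multiply it by a fresh fair sign to get $u^t$. Give the four clients weights $\frac14(1+\rho\langle h_i/\|h_i\|,u^t\rangle)$, and the others weight zero.

Then $N\sum_i\beta_i^2=k(1+\rho^2/2)\le1+\chi$, so (H4) holds. Moreover,

$$
\hat g^t-\bar m^t=c_tUu^t,\qquad c_t=1-(1-\kappa)^{t+1},\qquad U^2=k\rho^2\zeta^2/4\ge\chi\zeta^2/12 .
$$

In particular, the rule is aligned.

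**Dynamics.** Define $\xi_0(a)=1$ and $\xi_{s+1}(a)=\xi_s(a)-a\kappa\sum_{l\le s}(1-\kappa)^{s-l}\xi_l(a)$. Induction gives $1-as\le\xi_s(a)\le1$ for $s\le1/a$. By linearity,

$$
x^t=x^0\xi_t(\eta\mu),\qquad y^t=-\eta U\sum_{s<t}\xi_{t-1-s}(\theta)c_su^s .
$$

Hence $(\mu x^t)^2\ge\mu\Delta/2$ for $t<T$. If $\theta T\le8$, this is at least $L\Delta/32$.

Suppose $\theta T>8$. For $t\ge2/\theta$, at least $1/(2\theta)$ indices $s<t$ satisfy $t-1-s\le1/(2\theta)$. Each has $\xi_{t-1-s}(\theta)\ge\frac12$ and $c_s\ge\frac12$. The $u^s$ are martingale differences, so $\mathbb E\|Ly^t\|^2\ge\theta U^2/32$.

At least half of the rounds have $t\ge2/\theta$. The average squared gradient is therefore at least

$$
\frac{L\Delta}{4\theta T}+\frac{\theta U^2}{64}\ge\frac U8\sqrt{\frac{L\Delta}T}\ge\frac1{32}\sqrt{\frac{L\Delta\chi\zeta^2}T}.\qquad∎
$$

*Remark B.9* (The other terms). Take $\kappa=1$ and a constant $u^t$ in this instance. The gradient norm tends to $U$ while $\varepsilon_t\le U$, so the coefficient of $|\varepsilon|_T$ in (7) cannot be less than $1$.

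In high dimension and for small $\epsilon$, reaching $\mathbb E\|\nabla F\|\le\epsilon$ requires $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients (Arjevani et al., 2023). A run uses at most $NET$ of them. Thus, for $\omega=1$, both parts of $W_0=\sigma^2/(NE)+\chi\zeta^2$ are necessary in Corollary B.6(1).
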